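# LINEAR FRACTIONAL PROGRAMMING OVER 0-1 POLYTOPES: LOWER BOUNDS ON THE NUMBER OF LINEAR SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider linear fractional programs over a 0-1 polytope in $\mathbb R^n$ that can be examined only by solving linear programs on it. A method that knows the objective only through its parametric subproblems needs $\Omega(n\log n)$ of them in the worst case, which matches the best known method. With known data and arbitrary linear objectives, $p$ side constraints, $3\le p\le c'n/\log n$, can force $\Omega(pn/\log n)$ subproblems merely to decide feasibility. Testing whether the centre of the cube belongs to the polytope takes $n^2$ subproblems, up to logarithmic factors. All the lower bounds hold for randomized methods.

## 1. Introduction

Climaco and Cardoso [1] treat the numerator and denominator of a fractional program as two criteria and reach the optimum through a sequence of weighted sums. They prove that the sequence is finite and measure its length experimentally. This work asks how short *any* method can make it.

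The problem is

$$\min\{f_1(x)/f_2(x): x\in\operatorname{conv}X\}\qquad (P_1)$$

where $\emptyset\ne X\subseteq\{0,1\}^n$, the functions $f_1,f_2$ are affine, and $f_1\ge0$, $f_2>0$ on $X$.

The set $X$ is not given explicitly. A *call* names a linear objective and returns a point of $X$ that optimizes it, ties being broken lexicographically. Only calls are counted, in the worst case. A method may be randomized, and must be right with probability at least $2/3$ on every instance. Throughout, $n$ is sufficiently large and $\log$ has base 2.

A *bicriteria method* chooses real numbers $\alpha$ one after another. For each it receives a solution $x$ of

$$\min\{f_1(x)-\alpha f_2(x):x\in X\}\qquad (P_\alpha)$$

together with $f_1(x)$ and $f_2(x)$. It has no other access to $f_1,f_2$. The methods of [1], of Isbell and Marlow [2] and of Dinkelbach [3] are of this kind once their starting value is fixed.

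**Theorem 1**

*Every bicriteria method that finds the optimal value of $(P_1)$, or an optimal point of $X$, needs $\Omega(n\log n)$ calls.*

Radzik [4] first bounded the number of calls by a polynomial in $n$. Dadush, Koh, Natura and Végh [5, Theorem 3.6] gave a bicriteria method with $O(n\log n)$ calls. Their bound is therefore optimal in this class.

Theorem 1 needs the restriction on access. A method that knows $f_1,f_2$ can, with exponential work, bisect the list of at most $2^n$ possible ratios in $n+1$ calls. Our main results remove the restriction, for the problem with side constraints

$$\min\{f_1(x)/f_2(x): x\in\operatorname{conv}X,\ G(x)=0\}.\qquad (P_2)$$

Here $G:\mathbb R^n\to\mathbb R^p$ is affine and takes integer values on $\{0,1\}^n$. Put $M(G)=\prod_l\max\{1,\max_x|G_l(x)|\}$, with $x$ ranging over $\{0,1\}^n$. From now on a method knows all the data except $X$, and may call with *any* linear objective.

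**Theorem 2**

*There is $c'>0$ with the following property. For $3\le p\le c'n/\log n$ there is a map $G$ with $M(G)\le2^n$ for which deciding the feasibility of $(P_2)$ needs $\Omega(pn/\log n)$ calls. For such $p$ and every $G$ with $M(G)\le 2^n$, $O(pn)$ calls suffice.*

**Theorem 3**

*Deciding whether $o=(\frac12,\dots,\frac12)$ belongs to $\operatorname{conv}X$ needs $\Omega(n^2/\log^2n)$ calls, and $O(n^2\log n)$ calls suffice.*

The upper bounds come from a standard cutting plane argument. Theorem 3 says that the reduction of separation to optimization [6] needs nearly $n^2$ calls, even for 0-1 polytopes and one fixed point. We know of no earlier superlinear lower bound for this problem.

The closest results are the following.

- Nemirovski and Yudin [7] proved that $\Omega(p\log(1/\varepsilon))$ first-order calls are needed to minimize a convex function of $p$ variables. Our nested intervals come from their argument.
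- Lower bounds for approximating a bicriteria curve, and for the error of parametric fractional methods, appear in [8] and [9]. As in [7], the feasible points need not be 0-1 vectors.
- Klein and Young [10] bound the iterations of decomposition methods by the number of vertices needed to express a solution. That number never exceeds $n+1$.
- Maass and Turán [11] showed that learning a halfspace of the cube takes $\Omega(n^2)$ counterexamples. Their adversary may return any violating point, whereas ours must return the best one.

Section 2 proves Theorem 1. Section 3 contains the main tool, Theorem 4, and Section 4 deduces Theorems 2 and 3. The technical lemmas are proved in the appendix.

## 2. Methods that work in the objectives space

The first lemma packs $\log n$ scales into a constant number of coordinates, on average. It uses disjoint recovery sets, as in the codes of [12].

**Lemma 1.1**

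*Let $q$ be prime. There are distinct vectors $e(s,j)\in\{0,1\}^{2q^2+q}$, for $0\le s<q^2$ and $1\le j\le q$, with this property: for any $U_0,\dots,U_{q^2-1}\in\mathbb R^2$, some linear map sends every $e(s,j)$ to $jU_s$.*

proof:

Index the coordinates by the points and lines of the affine plane of order $q$. Send point $s$ to $-U_s$, and each line to the sum of the $U_s$ over its points. Let $e(s,j)$ indicate the first $j$ lines through $s$ and all their points other than $s$. These lines meet only at $s$, so the image is $jU_s$. □

**Proof of Theorem 1**

Take a prime $q$ of order $\sqrt n$ with $4q^2+2q+1\le n$. Put $b=\lfloor\frac12\log q\rfloor$ and $L=bq^2$, so that $L$ has order $n\log n$.

Draw $a$ uniformly from $\{0,\dots,2^L-1\}$. Put $h_t=2^{L-t}$, and let $a_t$ be $a$ rounded down to a multiple of $h_t$. We construct $X=\{z,x_1,\dots,x_L\}$ with

$$(f_2,f_1)(z)=(2^{-L-1},1),\qquad (f_2,f_1)(x_t)=\big(h_t,\ h_t(a_t+h_t)\big).$$

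Let $sb<t\le(s+1)b$ and $g=h_{(s+1)b}$. Then $h_t=ig$ and $a_t+h_t=a_{sb}+i'g$, with integers $1\le i,i'\le2^b$. The required image of $x_t$ is

$$iU_s+ii'V_s,\qquad U_s=(g,\,ga_{sb}),\quad V_s=(0,g^2).$$

So two copies of Lemma 1.1 give $x_t=(e(s,i),e(s,ii'),0)$. The point $z$ is the unit vector of one further coordinate. Note that $x_t$ and its image depend only on $t$ and $a_t$.

The optimal value is $a+1$. An optimal point determines the last $b$ binary digits of $a$: if it is $x_t$ with $t>L-b$, they are read from $i'$, and otherwise they are all ones.

Suppose $\alpha\notin I_t=[a_t,a_t+2h_t]$ and $r>t$.

- If $\alpha<a_t$, the value of $x_r$ in $(P_\alpha)$ is at least $a+1-\alpha$, which exceeds that of $z$.
- If $\alpha>a_t+2h_t$, the value of $x_t$ is less than $-h_t(\alpha-a_t)/2$, and that of $x_r$ is greater.

In both cases the answer is determined by $\alpha$ and $a_t$.

Tell the method $a_1$ at the start. After each call, reveal further digits until $\alpha\notin I_t$ or $t=L$. The unrevealed digits remain uniform. If $t$ digits were known before the call, then $\alpha\in I_{t+j}$ has probability at most $3\cdot2^{-j}$. Each call therefore reveals at most 4 digits on average.

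After $T$ calls the probability of success is at most $(1+4T)/(L-b)+2^{-b}$. Hence $T=\Omega(L)$. □

## 3. Hiding an objectives space in the cube

With arbitrary objectives a new difficulty appears. Every vertex of the cube is the unique optimum of some objective, however deep its image lies in the objectives space. We therefore represent each image by exponentially many vertices. The next theorem says that, on these sets, every linear objective behaves almost like a weighted sum of the criteria.

Given integers $Q_1,\dots,Q_p$, write $\|y\|=(\sum_ly_l^2/Q_l^2)^{1/2}$.

**Theorem 4**

*There are constants $0<12c_0<c<1$ and $C$ with the following property. Let $Q_1,\dots,Q_p\ge n$ and $\sum_l\log Q_l\le c_0n$. Then there is an integer $p\times n$ matrix $R$, with even row sums and $|R_{li}|\le Q_l$, such that*

$$G(x)=R(x-o),\qquad \Phi(y)=\{x\in\{0,1\}^n:G(x)=y\},\qquad K=n^C$$

*satisfy:*

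*(a) $|\Phi(0)|\ge2^{(1-c/2)n}$.*

*(b) For every $w\in\mathbb R^n$ there is $u\in\mathbb R^p$ such that, with $\eta=w-R^tu$,*

$$|\{x\in\Phi(y'):\eta\cdot x\ge\tau\}|\le K\,|\{x\in\Phi(y):\eta\cdot x\ge\tau\}|+2^{(1-c)n}$$

*for all real $\tau$ and all $y,y'\in\mathbb Z^p$ with $\|y\|,\|y'\|\le1/n$.*

Sherstov [13] used level sets of random linear forms in a related way, against polynomials of low degree. Our proof combines a Fourier estimate, in the tradition of [14], with an exchange of coordinates between two vertices, as in [15].

The matrix $R$ is supplied by Lemma 4.1 in the appendix. The positive constants $c_2$, $\kappa\le c_2/40$ and $W$ are also fixed there, independently of $c_0$.

Given $w$, choose $u$ to minimize the $\ell_1$ norm of $\eta=w-R^tu$. The optimality condition gives $m\in[-1,1]^n$ with

$$Rm=0,\qquad m_i\eta_i=|\eta_i|\quad\text{for all }i.\qquad(1)$$

Let $H$ consist of $\lfloor\kappa n\rfloor$ indices with largest $|\eta_i|$, and put $\nu=\min_{i\in H}|\eta_i|$. Let $s_i$ be the sign of $\eta_i$, taken as $+1$ at zero. Define

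$$\lambda(x)=\sum_{i\notin H}\lambda_i(x_i-\tfrac12),\qquad \mu(x)=\sum_{i\in H}s_ix_i,$$

where $\lambda_i=\eta_i/\nu$, or $\lambda_i=0$ if $\nu=0$. Thus $|\lambda_i|\le1$.

A vertex $x$ is a *mixture* of $x'$ and $x''$ if it agrees with them wherever they agree, and $\lambda(x),\mu(x)$ are within $W$ of the respective averages over $x',x''$. A set of vertices is *large* if it has at least $2^{(1-c_2/2)n}$ elements.

**Lemma 4.3**

*Let $A\subseteq\Phi(y)$ be large and $A'\subseteq\Phi(y')$. Let $y^+,y^-\in\mathbb Z^p$ satisfy $y^++y^-=y+y'$ and $\|y^+-y^-\|\le10$. Let $A^\pm$ be the set of points of $\Phi(y^\pm)$ that are mixtures of a point of $A$ and a point of $A'$. Then $|A^+||A^-|\ge n^{-3}|A||A'|$.*

**Lemma 4.4**

*For every $y\in\mathbb Z^p$ with $\|y\|\le1$, some $x^*\in\Phi(y)$ maximizes $\mu$ over the cube and has $\lambda(x^*)\ge-n^{3/4}$.*

**Proof of Theorem 4**

We prove (b) first. Fix a constant $C_1\ge3$ with $2\kappa C_1/15\ge4W+1$. Choose $j$ with $n/(2C_1)<2^j\le n/C_1$. Lemma 4.4 gives a point

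$$x^*\in\Phi\big(y'+2^j(y-y')\big).$$

Consider the points of $\Phi(y')$ with $\eta\cdot x\ge\tau$. Discard those with $\lambda(x)>\kappa n/10$ or $\mu(x^*)-\mu(x)<\kappa n/3$. Divide the rest into classes according to $(x_i)_{i\in H}$ and $\lfloor\lambda(x)\rfloor$, and discard the classes that are not large. There are at most $2^{\kappa n}(n+2)$ classes. By this count and Hoeffding's inequality, at most $2^{(1-c)n}$ points are discarded in all, where $c>0$ depends only on $\kappa$ and $c_2$.

Let $A$ be a remaining class, with common values $\mu_0$ of $\mu$ and $\beta$ of $\lfloor\lambda\rfloor$. Put $A_0=\{x^*\}$. For $i<j$, let $A_{i+1}$ be the set of mixtures of $A$ and $A_i$ that lie in $\Phi(y'+2^{j-i-1}(y-y'))$.

Lemma 4.3, with $y^+=y^-$, gives $|A_{i+1}|^2\ge n^{-3}|A||A_i|$. Hence $A_j\subseteq\Phi(y)$ and

$$|A_j|\ge(n^{-3}|A|)^{1-2^{-j}}\ge2^{-2C_1}n^{-3}|A|.\qquad(2)$$

By induction, every $x\in A_i$ has three properties:

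- on $H$, it departs from the pattern of $A$ only where it agrees with $x^*$;
- $|\mu(x)-\mu_0-2^{-i}(\mu(x^*)-\mu_0)|\le2W$;
- $\lambda(x)\ge\beta-2^{-i}\kappa n/5-2W$.

For $x\in A_j$ and $x^0\in A$, each of the $\mu(x)-\mu_0$ departures on $H$ raises $\eta\cdot x$ by at least $\nu$. Therefore

$$\eta\cdot(x-x^0)\ge\nu\big(\mu(x)-\mu_0+\lambda(x)-\beta-1\big)\ge\nu\big(2^{-j}\cdot\tfrac{2\kappa n}{15}-4W-1\big)\ge0.$$

So $\eta\cdot x\ge\tau$ on $A_j$. There are at most $2C_1+2W$ departures, so a given $x$ arises from only polynomially many classes. Summing (2) over the classes proves (b).

For (a), apply Lemma 4.2 of the appendix with $w=0$, $m=0$ and $\Omega=\{1,\dots,n\}$. It gives $|\Phi(0)|\ge2^{n-5c_0n}/4$, which suffices when $12c_0<c$. □

## 4. Evaluation of the number of calls with side constraints

**Lemma 2.1**

*For $p\ge2$, the feasibility of $(P_2)$ can be decided with $O(p\log M(G)+p^2\log p)$ calls.*

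proof:

Write $M=M(G)$. If the problem is infeasible, some $u$ has $u\cdot G(x)\le-1$ on $X$. By Cramer's rule we may take all $|u_l|\le p!M$. All $u'$ in an open cube of side $2/(pM)$ around $u$ then have $u'\cdot G(x)<0$ on $X$.

Start with the box $[-p!M-1,\,p!M+1]^p$. At the centroid $u$ of the current region, call for a maximizer $x$ of $u\cdot G(x)$. Stop if the maximum is negative or if $G(x)=0$. Otherwise intersect the region with $\{u':u'\cdot G(x)\le0\}$.

A halfspace that does not have the centroid in its interior contains at most $1-1/e$ of the volume [16]. The small cube is never cut. After the stated number of calls the region is too small to contain it, so the problem is feasible. □

This gives the upper bound of Theorem 2. Taking $G(x)=2(x-o)$, for which $M(G)=1$, gives that of Theorem 3.

**Proof of the lower bounds in Theorems 2 and 3**

We may assume $p=2k+1$, adding a zero constraint if necessary. Let $p\le c_0n/(6\log n)$ and $L=\lfloor c_0n/2\rfloor$. Apply Theorem 4 with

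$$Q_1=\dots=Q_{2k}=n^3,\qquad Q_p=n^32^L.$$

Then $M(G)\le\prod_l nQ_l\le2^n$. In this proof calls maximize.

*STEP 1. The points of the objectives space.*

Take $k$ binary trees of depth $L$. A node is $v=(i,t,d)$, where $i$ is the tree, $t$ is the depth, and $d$ is a multiple of $2^{L-t}$ in $[0,2^L)$. Its parent is obtained by rounding $d$ down to a multiple of $2^{L-t+1}$.

Put $J_t=L+1-t$. Put $h_t=2^{L-t}$ for $t<L$, and now $h_L=0$. In $\mathbb Z^k\times\mathbb Z^k\times\mathbb Z$ define

$$y_v^\pm=\big(\pm J_te_i,\ e_i,\ J_t(h_t\pm d)\big),\qquad y_0=(0,\,-\mathbf 1,\,0).$$

These vectors are distinct and have norm at most $1/n$.

For a weight vector $u=(u',u'',u_0)$, the value of a node is

$$\operatorname{val}(v)=\max_\pm u\cdot y_v^\pm=u''_i+J_t\big(|u'_i+u_0d|+u_0h_t\big).$$

Call $v$ *special* for $u$ if it is a root or its value exceeds that of its parent.

Let the parent of $v$ have label $d'$, and put $h=h_{t-1}$ and $\Delta=|u'_i+u_0d'|$. After subtracting $u''_i$, the value of $v$ is at most $J_t(\Delta+|u_0|h)$, and that of its parent is at least $(J_t+1)(\Delta-|u_0|h)$. So a special $v$ requires

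$$\Delta<(2J_t+1)|u_0|h.$$

This is impossible if $u_0=0$, and otherwise holds for at most $4n+3$ labels $d'$ at each depth of each tree. Thus **every $u$ has at most $n^3$ special nodes**.

*STEP 2. The sets $X$.*

For each node $v$ of depth $t$, keep each point of $\Phi(y_v^+)$ and $\Phi(y_v^-)$ independently with probability

$$q_t=2^{-(1-c)n}4^{-t}.$$

Let $F_v$ be the set of kept points.

Lexicographic tie-breaking amounts to perturbing the objective slightly. So the answer to a call depends only on a strict ordering of the cube by a linear form. These orderings correspond to cells of an arrangement of at most $3^n$ hyperplanes, and number $2^{O(n^2)}$. Fix one representative $w$ for each, and one $u$ for that $w$ from Theorem 4.

An *upper set* of $w$ is a set $U=\{x\in\{0,1\}^n:w\cdot x\ge\tau\}$. The intersection of the cube with any halfspace is an upper set of some representative. Put $E=4Kn^3$. We require, for all representatives $w$, all their upper sets $U$ and all nodes $v$:

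(i) If $q_t|\Phi(y_v^\pm)\cap U|\ge n^3$ for one of the signs, then $F_v$ meets $\Phi(y_v^\pm)\cap U$ for that sign.

(ii) Consider the kept points in $U$ that belong to proper descendants of $v$ of value at most $\operatorname{val}(v)$. If their expected number is at most $E$, their number is at most $6E$.

By Chernoff's bound each requirement fails with probability at most $e^{-n^3}$, and there are $2^{O(n^2)}$ requirements. Fix sets $F_v$ that satisfy all of them. The method may know these sets.

For $a=(a_1,\dots,a_k)\in\{0,\dots,2^L-1\}^k$, let $X_a$ be the union of $\Phi(y_0)$ and all $F_v$ along the $k$ paths from the roots to the leaves $(i,L,a_i)$. Let $X_{a,i}$ be the same union without the leaf of tree $i$.

*STEP 3. The point $o$ lies in $\operatorname{conv}X_a$, while $G$ has no zero on $\operatorname{conv}X_{a,i}$.*

The vectors of the $k$ leaves, added to $2y_0$, give zero. Let $w$ be any objective, with $u,\eta$ from Theorem 4. One of these vectors, say $y$, has $u\cdot y\ge0$.

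The set $\Phi(0)$ is symmetric about $o$, so at least half of it satisfies $\eta\cdot(x-o)\ge0$. By Theorem 4, at least $2^{(1-c/2)n}/(4K)$ points of $\Phi(y)$ satisfy it too. Since $L\le cn/8$, this number times $q_L$ exceeds $n^3$. By (i), or directly if $y=y_0$, one such point lies in $X_a$. For that point,

$$w\cdot(x-o)=\eta\cdot(x-o)+u\cdot y\ge0.$$

So no hyperplane strictly separates $o$ from $X_a$, and $o\in\operatorname{conv}X_a$.

For the second claim, consider the linear form $y_p-\sum_ja_jy_j$, where $j\le k$. It vanishes on $y_0$ and on the vectors of the $k$ leaves. It is positive on the other vectors of the paths, because $0\le a_j-d<h_t$ there.

A convex combination equal to zero can therefore use only $y_0$ and leaves. If leaf $i$ is missing, coordinate $k+i$ forces the weight of $y_0$ to vanish. Coordinates $k+1,\dots,2k$ then force all weights to vanish, which is impossible.

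Since $G(o)=0$, a method for either theorem must distinguish $X_a$ from every $X_{a,i}$.

*STEP 4. A call has only polynomially many possible answers.*

Fix a representative $w$, and let $a$ vary. The answer on $X_a$ may be the best point of $\Phi(y_0)$, or the best point of $F_v$ for a special node $v$. That gives at most $1+n^3$ possibilities.

Otherwise the answer belongs to a node $v'$ that is not special. Let $v$ be its nearest special ancestor, of depth $t$, so that $\operatorname{val}(v')\le\operatorname{val}(v)$. Since $F_v\subseteq X_a$, the answer lies in the upper set $U$ of all points better than every point of $F_v$. This set depends only on $w$ and $v$.

Let $y$ be the one of $y_v^\pm$ that attains $\operatorname{val}(v)$. By (i), $|\Phi(y)\cap U|<n^3/q_t$. Let $y'$ be a vector of any descendant of value at most $\operatorname{val}(v)$, so that $u\cdot y'\le u\cdot y$. We have

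$$w\cdot(x-o)=\eta\cdot(x-o)+u\cdot G(x).$$

So membership in $U$ demands at least as large a value of $\eta\cdot x$ on $\Phi(y')$ as on $\Phi(y)$. Theorem 4 gives

$$|\Phi(y')\cap U|\le K|\Phi(y)\cap U|+2^{(1-c)n}\le(Kn^3+1)/q_t.$$

The expected number in (ii) is therefore at most

$$\sum_{j\ge1}2\cdot2^j4^{-j}(Kn^3+1)\le E.$$

Altogether the call has at most $1+n^3(1+6E)\le n^{C'}$ possible answers, for a constant $C'$.

*STEP 5. Counting.*

Consider a correct method with $T$ calls. Its runs on $X_a$ and $X_{a,i}$, with the same random choices, coincide unless the former receives a point of leaf $i$. That event must have probability at least $1/3$.

The expected number of leaves met on $X_a$ is thus at least $k/3$. With probability at least $1/6$, at least $k/6$ leaves are met. Fix the random choices so that this happens for at least one sixth of all $a$.

By STEP 4 there are at most $n^{C'T}$ sequences of answers. A point $x$ of leaf $i$ determines $a_i$ through $G(x)$. Hence

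$$n^{C'T}\,2^{5kL/6}\ge2^{kL}/6,$$

and $T=\Omega(kL/\log n)=\Omega(pn/\log n)$. The largest permitted $p$ gives $T=\Omega(n^2/\log^2n)$. □

## 5. Conclusions

For one ratio over a 0-1 set, the best bicriteria method uses $\Theta(n\log n)$ subproblems in the worst case. No rule for choosing $\alpha$ from the answers can improve this order.

With side constraints, Theorem 2 applies to Lagrangian relaxation, column generation and every other method that reaches $X$ only through linear optimization. It also applies to minimizing the largest of the $2p$ ratios $\pm G_l/f_2$, whose optimum is zero exactly when $(P_2)$ is feasible. Theorem 3 applies likewise to finding exactly the point of a 0-1 polytope nearest to $o$.

The bounds concern exact solution and unstructured sets $X$. They say nothing about a particular family, such as paths or matchings. A factor $\log n$ remains between the bounds of Theorem 2, and a factor $\log^3n$ between those of Theorem 3. We have not decided whether a polynomial-time method that reads $f_1,f_2$ can solve $(P_1)$ with $O(n)$ calls.

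## References

[1] J.C.N. Climaco, D.M. Cardoso, "Linear Fractional Programming: A New Bicriteria Approach", Belgian Journal of Operations Research, Statistics and Computer Science, vol 29, nº3.

[2] J.R. Isbell, W.H. Marlow, "Attrition Games", Nav. Res. Log. Quart., 3, 71-93, (1956).

[3] W. Dinkelbach, "On Nonlinear Fractional Programming", Management Science, 13, 492-498, (1967).

[4] T. Radzik, "Newton's Method for Fractional Combinatorial Optimization", Proc. 33rd FOCS, 659-669, (1992).

[5] D. Dadush, Z.K. Koh, B. Natura, L.A. Végh, "An Accelerated Newton-Dinkelbach Method and its Application to Two Variables Per Inequality Systems", arXiv:2004.08634.

[6] M. Grötschel, L. Lovász, A. Schrijver, "The Ellipsoid Method and its Consequences in Combinatorial Optimization", Combinatorica, 1, 169-197, (1981).

[7] A.S. Nemirovski, D.B. Yudin, "Problem Complexity and Method Efficiency in Optimization", Wiley, (1983).

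[8] C. Daskalakis, I. Diakonikolas, M. Yannakakis, "How Good is the Chord Algorithm?", arXiv:1309.7084.

[9] "Minimax-Optimal Root Finding for Monotone Concave Functions", arXiv:2612.46638.

[10] P. Klein, N.E. Young, "On the Number of Iterations for Dantzig-Wolfe Optimization and Packing-Covering Approximation Algorithms", arXiv:cs/0205046.

[11] W. Maass, G. Turán, "How Fast Can a Threshold Gate Learn?", Computational Learning Theory and Natural Learning Systems, vol 1, MIT Press, (1994).

[12] A. Fazeli, A. Vardy, E. Yaakobi, "PIR with Low Storage Overhead: Coding instead of Replication", arXiv:1505.06241.

[13] A.A. Sherstov, "Optimal Bounds for Sign-Representing the Intersection of Two Halfspaces by Polynomials", Combinatorica, 33, 73-96, (2013).

[14] G. Kuperberg, S. Lovett, R. Peled, "Probabilistic Existence of Regular Combinatorial Structures", Geom. Funct. Anal., 27, 919-972, (2017).

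[15] Y. Ollivier, C. Villani, "A Curved Brunn-Minkowski Inequality on the Discrete Hypercube", SIAM J. Discrete Math., 26, 983-996, (2012).

[16] B. Grünbaum, "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes", Pacific J. Math., 10, 1257-1261, (1960).

[17] R. Vershynin, "High-Dimensional Probability", Cambridge University Press, (2018).

[18] A. Prékopa, "On Logarithmic Concave Measures and Functions", Acta Sci. Math. (Szeged), 34, 335-343, (1973).

## Appendix

We keep the notation of Section 3, and note that $p\le c_0n/\log n$. Write $R_i$ for the columns of $R$, and $\|\theta\|_*=(\sum_lQ_l^2\theta_l^2)^{1/2}$ for the dual norm. Then $\|R_i\|\le\sqrt p$.

The constants are chosen in this order:

$$c_1,\ C_0;\quad c_2;\quad \delta=c_2/20;\quad \gamma;\quad \kappa;\quad r;\quad \omega_0;\quad W;\quad c_0.$$

Each of $\gamma,\kappa,r,\omega_0,c_0$ is sufficiently small in terms of those before it. In particular $c_0$ comes after the constant $c$ of Section 3.

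Call $\Omega\subseteq\{1,\dots,n\}$ *regular* if, for every $\theta\in[-\pi,\pi]^p$ with $\|\theta\|_*\ge1/n$, at least $c_1n$ indices $i\in\Omega$ satisfy

$$\operatorname{dist}(\theta\cdot R_i,\,2\pi\mathbb Z)\ge c_1\min\{1,\|\theta\|_*\}.$$

Supersets of regular sets are regular. Scaling $\theta$ to norm 1 shows that a regular set satisfies

$$\sum_{i\in\Omega}|\theta\cdot R_i|\ge c_1^2n\|\theta\|_*\qquad\text{for all }\theta\in\mathbb R^p.\qquad(3)$$

**Lemma 4.1**

*There is an integer matrix $R$, with even row sums and $|R_{li}|\le Q_l$, such that:*

*(a) all but $2^{(1-c_1)n}$ sets $\Omega$ are regular;*

*(b) $\sum_i(\theta\cdot R_i)^2\le C_0n\|\theta\|_*^2$ for all $\theta$;*

*(c) if $|S|\le2\kappa n$, then $\sum_{i\in S}(\theta\cdot R_i)^2\le\gamma^2n\|\theta\|_*^2$, and hence $\sum_{i\in S}|\theta\cdot R_i|\le\gamma n\|\theta\|_*$, for all $\theta$.*

proof:

Draw the entries independently, with $R_{li}$ uniform on $\{-Q_l,\dots,Q_l\}$.

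A $p\times s$ matrix with independent centred entries in $[-1,1]$ has operator norm $O(\sqrt p+\sqrt s+t)$ with probability at least $1-2e^{-t^2}$ [17, Theorem 4.4.5]. Apply this after dividing row $l$ by $Q_l$. It gives (b). With $t$ a small multiple of $\gamma\sqrt n$ and a union bound over $S$, it gives (c) once $\kappa$ is small.

For (a), fix $\theta$. Write $\sigma=\min\{1,\|\theta\|_*\}$ and $d_i=\operatorname{dist}(\theta\cdot R_i,2\pi\mathbb Z)$. The characteristic function of $R_{li}$ is a Dirichlet kernel. On $[-\pi,\pi]$ its modulus is at most $\exp(-c''\min\{1,Q_l^2\theta_l^2\})$, for an absolute $c''>0$. Thus

$$\mathbb E d_i^2\ge2\,\mathbb E(1-\cos\theta\cdot R_i)$$

is at least a constant times $\sigma^2$. Also $\mathbb Ed_i^4\le\min\{\pi^4,3\|\theta\|_*^4\}=O(\sigma^4)$. By the Paley-Zygmund inequality, $d_i$ exceeds a constant times $\sigma$ with constant probability.

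For fixed $\Omega$ with $|\Omega|\ge n/4$ and $c_1$ small, Chernoff's bound now gives $c_1n$ indices with $d_i\ge2c_1\sigma$. The probability of failure is exponentially small, at an absolute rate.

Take a union bound over a grid of mesh $1/(n^3Q_l)$ in coordinate $l$. It has at most $2^{5c_0n}$ points. Moving to the nearest grid point changes $\theta\cdot R_i$ and $\|\theta\|_*$ by at most $n^{-2}$. So $\Omega$ is irregular with exponentially small probability. The sets with $|\Omega|<n/4$ form an exponentially small fraction of all sets. Markov's inequality gives (a), after decreasing $c_1$.

Each of (a), (b), (c) fails with exponentially small probability. The row sums are all even with probability at least $3^{-p}=e^{-o(n)}$. Hence the required matrix exists. □

With $m$ as in (1), call $\Omega$ *good* if it is regular and

$$\Big\|\sum_{i\in\Omega}m_iR_i\Big\|\le c_1^2n/4.$$

Since $Rm=0$, this sum equals $\sum_i(1_\Omega(i)-\frac12)m_iR_i$. For uniform $\Omega$, apply Hoeffding's inequality and Lemma 4.1(b) to its product with each $\theta$ in a $\frac12$-net of the unit sphere. Such a net has at most $5^p$ points. It follows that **all but $2^{(1-c_2)n}$ sets are good**, where $c_2>0$ depends only on $c_1$ and $C_0$.

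Let $\Omega$ be good, let $S\supseteq H$ have at most $2\kappa n$ elements, and put $\Omega'=\Omega\setminus S$. We claim that

$$\sum_{i\in\Omega'}(\theta\cdot R_i+\omega\lambda_i)^2\ge\frac{c_1^4}{16}\,n\|\theta\|_*^2\qquad\text{for all }\theta\in\mathbb R^p,\ \omega\in\mathbb R.\qquad(4)$$

Indeed, put $b_i=\theta\cdot R_i+\omega\lambda_i$ and $\Lambda=\sum_{\Omega'}|\lambda_i|$. By (3), (1) and Lemma 4.1(c),

$$\sum_{\Omega'}|b_i|\ge(c_1^2-\gamma)n\|\theta\|_*-|\omega|\Lambda,$$

$$\sum_{\Omega'}|b_i|\ge\Big|\sum_{\Omega'}m_ib_i\Big|\ge|\omega|\Lambda-(c_1^2/4+\gamma)n\|\theta\|_*.$$

Add the two inequalities, take $\gamma\le c_1^2/8$, and apply the Cauchy-Schwarz inequality to obtain (4).

**Lemma 4.2**

*Put $\zeta_i=(\lambda_i,0)$ for $i\notin H$ and $\zeta_i=(0,s_i)$ for $i\in H$. Let $\Omega$ be good, and let $\varepsilon$ be uniform on $\{-\frac12,\frac12\}^\Omega$. Put $Y=\sum\varepsilon_iR_i$ and $Z=\sum\varepsilon_i\zeta_i$, and let $\Gamma$ be the coset of $\mathbb Z^p$ that contains the values of $Y$. There is $\Theta\ge2^{-5c_0n}$ such that*

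$$\Pr(Y=y)\le4(n+1)^2\,\Theta\quad\text{for all }y\in\Gamma,$$

$$\Pr(Y=y,\ |Z|_\infty\le W)\ge\Theta/4\quad\text{for all }y\in\Gamma\text{ with }\|y\|\le5.$$

proof:

Let $\rho$ be the product of two triangular probability densities on $[-\omega_0,\omega_0]$. Its characteristic function is

$$\psi(z)=\prod_{j=1}^2\Big(\frac{\sin(\omega_0z_j/2)}{\omega_0z_j/2}\Big)^2 .$$

For $y\in\Gamma$ and $z\in\mathbb R^2$, Fourier inversion gives

$$\mathbb E[1_{Y=y}\,\psi(Z-z)]=\frac1{(2\pi)^p}\int_{[-\pi,\pi]^p}\!\int\rho(\omega)\cos(\theta\cdot y+\omega\cdot z)\,\varphi(\theta,\omega)\,d\omega\,d\theta,\qquad(5)$$

where $\varphi=\prod_{i\in\Omega}\cos\frac12(\theta\cdot R_i+\omega\cdot\zeta_i)$.

Take $\omega_0\le c_1r/2$. When $\|\theta\|_*>r$, regularity gives $|\varphi|\le e^{-c_3n}$, with $c_3>0$ independent of $c_0$.

On the ball $\|\theta\|_*\le r$ we must control the sign of $\varphi$. Let $\chi$ be the square of an even smooth function, with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Then $\chi'^2=O(\chi)$. Put $g(b)=-\ln\cos(b/2)$, so that $g''\ge1/4$ on $(-\pi,\pi)$. Define

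$$V(\theta,\omega)=\sum_{i\in\Omega}\chi(\theta\cdot R_i)\,g(\theta\cdot R_i+\omega\cdot\zeta_i),$$

a term being zero when $|\theta\cdot R_i|\ge2$. Then $|\varphi|\le e^{-V}$. Moreover $\varphi=e^{-V}$ whenever all $|\theta\cdot R_i|\le1$.

Consider a direction $(\dot\theta,\dot\omega)$, and write $\dot t_i=\dot\theta\cdot R_i$ and $\dot b_i=\dot t_i+\dot\omega\cdot\zeta_i$. The second derivative of term $i$ is

$$\chi g''\,\dot b_i^2+2\chi'g'\,\dot t_i\dot b_i+\chi''g\,\dot t_i^2.$$

This is at least $\dot b_i^2/4$ if $|\theta\cdot R_i|\le1$. In every case, completing the square bounds it below by $-C_2\dot t_i^2$, with $C_2$ absolute.

By Lemma 4.1(b), at most $C_0r^2n\le\kappa n$ indices have $|\theta\cdot R_i|>1$. Let $S$ be their union with $H$. By (4) and Lemma 4.1(c), the second derivative of $V$ is at least

$$(c_1^4/64-C_2\gamma^2)\,n\|\dot\theta\|_*^2\ge2c_4n\|\dot\theta\|_*^2,\qquad c_4=c_1^4/256.$$

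Thus $V-c_4n\|\theta\|_*^2$ is even and jointly convex on the product of the ball and the support of $\rho$.

Put

$$\Theta=(2\pi)^{-p}\int_{\|\theta\|_*\le r}\int\rho\,e^{-V}\,d\omega\,d\theta,$$

and normalize this integrand to a probability density. Marginals of log-concave functions are log-concave [18]. So the density of $\theta\cdot R_i$, when $R_i\neq0$, is a centred Gaussian density of variance at most $p/(2c_4n)$, multiplied by an even log-concave function.

That function is nonincreasing in the absolute value of its argument, so it can only reduce the tails. Hence $|\theta\cdot R_i|>1$ has probability at most $2e^{-c_4n/p}\le n^{-2}$. Consequently $\varphi=e^{-V}$ outside a set of probability $1/n$.

On the box $|\theta_l|\le1/(n^2Q_l)$, $|\omega_j|\le1/n$, we have $V\le1$. This gives $\Theta\ge2^{-5c_0n}$, and so $e^{-c_3n}\le\Theta/100$.

It follows that (5) is at most $2\Theta$ for all $y,z$. Since $\psi\ge\frac12$ on the unit square centred at 0,

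$$\Pr(Y=y,\ Z\in\text{a given unit square})\le4\Theta.\qquad(6)$$

The range of $Z$ is covered by $(n+1)^2$ unit squares, which proves the first assertion.

If $\|y\|\le5$, then $|\theta\cdot y|\le5r\le\frac12$ on the ball. So (5), with $z=0$, is at least $\Theta/2$. The suprema of $\psi$ over the squares of the unit grid have a finite sum. By (6) we can choose $W$, depending only on $\omega_0$, so that $|Z|_\infty>W$ contributes at most $\Theta/4$. Since $\psi\le1$, the second assertion follows. □

**Proof of Lemma 4.3**

For fixed $x'\in A'$, distinct points $x\in A$ differ from $x'$ on distinct sets $\Omega$. As $A$ is large, at least half of the pairs in $A\times A'$ differ on a good set.

Group these pairs by their midpoint $\bar x$. The midpoint determines $\Omega$, and the pairs of vertices with that midpoint are $\bar x\pm\varepsilon$, with $\varepsilon\in\{-\frac12,\frac12\}^\Omega$. Also $G(\bar x)=(y+y')/2$.

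A pair from $A\times A'$ has $Y=(y-y')/2$. By Lemma 4.2, the group has at most $4(n+1)^2\Theta2^{|\Omega|}$ members.

The vector $(y^+-y^-)/2=y^+-G(\bar x)$ lies in $\Gamma$ and has norm at most 5. So at least $\Theta2^{|\Omega|}/4$ choices of $\varepsilon$ give this value of $Y$ together with $|Z|_\infty\le W$. Each gives a pair in $A^+\times A^-$ with midpoint $\bar x$.

Summing over the midpoints,

$$|A^+||A^-|\ge\frac{|A||A'|}{32(n+1)^2}\ge n^{-3}|A||A'|.\qquad □$$

**Proof of Lemma 4.4**

We first find $z\in\mathbb R^n$ with $Rz=0$, with $z_i=s_i/2$ on $H$, and with $|z_i|\le\delta$ and $z_i\eta_i\ge0$ outside $H$.

Write $z=\delta m/2+z'$. The entries of $z'$ on $H$ are prescribed and have modulus at most 1. It suffices to choose the others in $[-\delta/2,\delta/2]$ so that $Rz'=0$. This is possible by the separation theorem, because (3) and Lemma 4.1(c) give, for every $\theta$,

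$$\frac\delta2\sum_{i\notin H}|\theta\cdot R_i|\ge\frac\delta2(c_1^2-\gamma)n\|\theta\|_*\ge\gamma n\|\theta\|_*\ge\Big|\sum_{i\in H}z'_i\,\theta\cdot R_i\Big|.$$

Draw a vertex $x$ with independent coordinates and mean $o+z$. It maximizes $\mu$, and it has $\mathbb EG(x)=0$ and $\mathbb E\lambda(x)\ge0$. No vertex has probability above $2^{-(1-\kappa-3\delta)n}$.

Let $B_j(y)$ be the set of points of $\Phi(y)$ that maximize $\mu$ over the cube and have $\lambda\ge-n^{2/3}-jW$. Call $y$ *rich* if $|B_0(y)|\ge2^{(1-c_2/4)n}$.

The map $G$ takes at most $2^{3c_0n}$ values. With Hoeffding's inequality for $\lambda$, the probability that $G(x)$ is not rich is at most

$$e^{-2n^{1/3}}+2^{(3c_0+\kappa+3\delta-c_2/4)n}\le n^{-3}.$$

Always $\|G(x)\|\le n^2$. So, conditionally on being rich, $G(x)$ has a mean of norm at most $2/n$.

Choose $J$ with $n^5\le2^J<2n^5$. The average of $2^J$ independent samples from this conditional law has mean square deviation at most $1/n$. Hence some list of $2^J$ rich vectors has an average of norm at most 1.

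Pair the vectors of the list. To each pair apply Lemma 4.3, taking for $y^+$ and $y^-$ its average rounded up and down. One of $B_1(y^\pm)$ has at least $n^{-3/2}$ times as many points as the smaller of the two original sets. Replace the pair by the corresponding vector.

Repeat this for $J$ rounds. The sets stay large, because $n^{-3J/2}=2^{-o(n)}$. Each round moves the average of the list by at most $\sqrt p/n$. We end with a vector $y^\circ$ such that $\|y^\circ\|\le2$ and $B_J(y^\circ)$ is large.

Finally, apply Lemma 4.3 with $A=A'=B_J(y^\circ)$, $y^+=y$ and $y^-=2y^\circ-y$. It shows that $B_{J+1}(y)$ is not empty. Since $n^{2/3}+(J+1)W\le n^{3/4}$, any of its points serves as $x^*$. □
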